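# When Do Two Latent Facts Have the Same Posterior?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. (2019) state that two latent facts have the same posterior in every Markov Logic Network exactly when a symmetry of the knowledge base maps one to the other. We give a short proof that uses one formula, of weight 1, describing three nested worlds. The formula needs one predicate of arity at least two that has no observed facts. If the network may introduce such a predicate, the proof covers every knowledge base. If it may not, the original statement is false in general, as we show with three entities. We also reduce the companion theorem on color refinement to one counting identity.

## 1 Introduction

A Markov Logic Network (MLN) [3] turns weighted logic formulae into a distribution over the missing facts of a knowledge base. Since exact inference is expensive, Zhang et al. [1] approximate the posterior with a graph neural network (GNN) run on the observed facts. Their main theorem identifies the latent facts that such an approximation can safely treat alike: those related by an automorphism of the knowledge base.

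The difficult direction is to produce an MLN that separates two facts when no automorphism relates them. The argument in [1] represents formulae by factor graphs, extracts a subgraph of the knowledge base by a deletion procedure, and turns that subgraph into a rule. It concludes that two nodes of the grounded network are distinguishable. It does not compare their probabilities, and the two conclusions are not equivalent.

In this paper, we work with the probabilities directly. We **(1)** write a linear order of the entities into three nested worlds, and **(2)** reward the renamed copies of these worlds. A symmetry of the posterior must act on each of the three worlds as a renaming of the entities. The order forces the three renamings to coincide, and their common value is the required automorphism.

**Scope.** The phrase "any MLN" in [1] has two readings, and we treat both.

- If an MLN may use predicates beyond those listed in the knowledge base, we prove the theorem for **every** knowledge base, with no further hypothesis.
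- If it is confined to the listed predicates, the theorem is **false** as stated. Our proof still establishes it whenever some listed predicate of arity at least two has no observations. This may be the query predicate itself, as with `AdvisedBy` in the experiments of [1]. The hypothesis cannot be dropped, and "two" cannot be lowered to "one".

**Related work.** The theorem reappears as Theorem 5.1 of [2], with a proof along the same lines. We know of no other proof. The easy direction is the standard symmetry principle of lifted inference [4, 5]. Describing a finite structure by a formula is the method of diagrams, or canonical queries [6], and [1] also uses it. Removing symmetry with a linear order is a standard device of finite model theory. What we add is the use of nested worlds to recover an automorphism from the posterior. Our first counterexample is an analogue of pseudo-similar vertices [7]. The second adapts the pigeonhole argument that alternating groups are not invariance groups of Boolean functions (see [8]). For color refinement we use the usual description by stable partitions [9]; see [10] for the related case of hypergraph incidence graphs.

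## 2 Knowledge Bases, Worlds and Markov Logic Networks

**Knowledge base.** A knowledge base $\mathcal K=(\mathcal C,\mathcal R,\mathcal O)$ has entities $\mathcal C=\{1,\dots,M\}$, a finite set $\mathcal R$ of predicates of positive arity, and observed facts $\mathcal O$. An **atom** is a grounded predicate $r(c_1,\dots,c_n)$. The set of all atoms splits as
$$\mathcal V=\mathcal O_1\sqcup\mathcal O_0\sqcup\mathcal H$$
into those observed true, those observed false, and the **latent** ones. If an MLN uses a predicate outside $\mathcal R$, its atoms are included in $\mathcal V$ and $\mathcal H$.

The factor graph $\mathcal G_{\mathcal K}$ has a node for each entity and a node of type $r$ for each observed fact $[r(c_1,\dots,c_n)=v]$. That fact is joined to $c_i$ by an edge of type $(v,i)$. Predicates without observations do not affect this graph.

**Worlds.** A **world** is a subset $W\subseteq\mathcal V$, read as the set of true atoms. It is a **completion** if it contains $\mathcal O_1$ and is disjoint from $\mathcal O_0$. A map $g:\mathcal C\to\mathcal C$ acts on atoms by $g\,r(c_1,\dots,c_n)=r(gc_1,\dots,gc_n)$, and hence on sets of atoms.

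**Markov Logic Networks.** A formula is a Boolean combination of predicates applied to variables. It does not name individual entities. An MLN is a finite set of formulae $f$ with real weights $w_f$, and defines
$$P(W)=\frac1Z\exp\Big(\sum\nolimits_f w_fN_f(W)\Big),$$
where $N_f(W)$ counts the assignments of entities to the variables of $f$ that make $f$ true in $W$. Distinct variables may receive the same entity; our proofs also hold if this is forbidden. Renaming the entities permutes the assignments, so
$$P(\pi W)=P(W)\quad\text{for every permutation }\pi\text{ of }\mathcal C.\tag{1}$$
The **posterior** is $P$ conditioned on $W$ being a completion. Every completion has positive posterior probability.

## 3 Which Latent Facts Can Be Told Apart?

The analysis in [1] gives two answers:

1. Color refinement gains nothing from adding the latent facts to the factor graph.
2. MLNs separate any two latent facts of the same predicate that no automorphism relates.

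The second is the main theorem. The two proofs are independent, and both are given in full in Appendix A.

### 3.1 Latent facts do not change color refinement

Color refinement bounds the distinguishing power of message-passing GNNs [11]. It starts with one color for the entities and one for each type of fact node. Each round separates nodes that have different numbers of neighbors of some color along edges of some type. A partition is **stable** if such a round leaves it unchanged.

**Definition 3.1 (Indistinguishable Nodes).** Two nodes are **indistinguishable** if they have the same color when refinement stops.

The **augmented factor graph** $\mathcal G_{\overline{\mathcal K}}$ is obtained by adding every latent atom as a fact with value $v={?}$.

**Theorem 1.** *For every knowledge base $\mathcal K$:*

1. *Two entities are indistinguishable in $\mathcal G_{\mathcal K}$ if and only if they are indistinguishable in $\mathcal G_{\overline{\mathcal K}}$.*
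2. *Two fact nodes $[r(c_1,\dots,c_n)=v]$ and $[r(c'_1,\dots,c'_n)=v]$ are indistinguishable in $\mathcal G_{\overline{\mathcal K}}$ if and only if $c_i$ and $c_i'$ are indistinguishable there for every $i$.*

The reason is that latent facts can be counted by subtracting the observed ones from all possible ones.

### 3.2 Equal posteriors come only from automorphisms

A fact node is determined by its type and its edges. An **automorphism** of $\mathcal G_{\mathcal K}$ is therefore the same thing as a permutation $\pi$ of $\mathcal C$ with $\pi\mathcal O_1=\mathcal O_1$ and $\pi\mathcal O_0=\mathcal O_0$. The next two notions are those of [1], where the second appears in the remark following the main theorem.

**Definition 3.2 (Isomorphic Nodes).** The tuples $(c_1,\dots,c_n)$ and $(c'_1,\dots,c'_n)$ are **isomorphic** in $\mathcal G_{\mathcal K}$ if some automorphism sends $c_i$ to $c'_i$ for every $i$.

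**Definition 3.3 (Same Posterior).** Latent atoms $X,X'$ have the **same posterior** if, for every $m\ge0$ and all $X_1,\dots,X_m\in\mathcal H\setminus\{X\}$, there are $X'_1,\dots,X'_m\in\mathcal H\setminus\{X'\}$ such that $(X,X_1,\dots,X_m)$ and $(X',X'_1,\dots,X'_m)$ have the same joint posterior distribution.

**Theorem 2.** *Let $\mathcal K$ be any knowledge base, and let $X=r(c_1,\dots,c_n)$ and $X'=r(c'_1,\dots,c'_n)$ be latent. Then $X$ and $X'$ have the same posterior in every MLN if and only if $(c_1,\dots,c_n)$ and $(c'_1,\dots,c'_n)$ are isomorphic in $\mathcal G_{\mathcal K}$.*

*Here MLNs may use predicates outside $\mathcal R$. More precisely, let $\mathtt L$ be any predicate of arity at least two with no observed facts. It may be new or belong to $\mathcal R$, and it may equal $r$. If the tuples are not isomorphic, then one formula over $\mathcal R\cup\{\mathtt L\}$, with weight 1, gives $X$ and $X'$ different posteriors.*

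The proof uses three completions $W_0\subset W_1\subseteq W_2$ in which $\mathtt L$ orders the entities. Apart from this order, $W_0$ makes every latent atom false, and so records $\mathcal O_1$. Likewise $W_2$ makes every latent atom true, and so records $\mathcal O_0$. The step from $W_0$ to $W_1$ records $X$.

We illustrate this with three people. Let $\mathtt F$ (`Friend`) be fully observed and true exactly on the cycle $(1,2),(2,3),(3,1)$. Let the only observation of $\mathtt S$ (`Smoke`) be $\mathtt S(3)=0$. Take $X=\mathtt S(1)$ and $X'=\mathtt S(2)$.

- An automorphism must fix $3$ and preserve the cycle, so it is the identity. Thus $1$ and $2$ are not isomorphic.
- No MLN over $\mathtt F$ and $\mathtt S$ alone separates $X$ from $X'$. The completion in which only $1$ smokes is a rotation of the one in which only $2$ smokes (Appendix B.1).
- Now add the order $1<2<3$. The smokers in $W_0,W_1,W_2$ are $\emptyset,\{1\},\{1,2\}$. The only renamed copy of $W_2$ that is a completion is $W_2$. The only renamed copy of $W_1$ inside it is $W_1$, which contains $X$ but not $X'$. Rewarding copies of these worlds therefore separates the two facts.

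## 4 Conclusion

One formula describing three ordered worlds is enough to recover an automorphism of a knowledge base from a symmetry of its posterior. This gives a short proof of the characterization in [1]. It also identifies a condition that the original statement leaves out: the MLN must be allowed a suitable unobserved predicate for the characterization to hold for all knowledge bases.

# Appendix

## A Proof of Theorems

### A.1 Proof of Theorem 1

A stable partition that refines the initial coloring also refines the final coloring, by induction on the rounds.

Work in either graph, and let $\Pi$ be a partition of $\mathcal C$. The *signature* of a fact $[r(c_1,\dots,c_n)=v]$ is $(r,v,\mathbf C)$, where $\mathbf C=(C_1,\dots,C_n)$ lists the classes of its arguments. Let $d_i(c;r,v,\mathbf C)$ count the facts with this signature whose $i$-th argument is $c$. Call $\Pi$ *balanced* if each such count depends only on the class of $c$.

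If $\Pi$ is balanced, its classes and the signature classes together form a stable partition refining the initial coloring. This partition therefore refines the final coloring.

Conversely, let $\Pi$ be the final coloring of the entities. By stability, facts of the same final color have the same signature. Each signature class is thus a union of color classes, so $\Pi$ is balanced, again by stability.

Hence the final coloring of the entities is the coarsest balanced partition, and the final color classes of facts are its signature classes. This proves statement 2.

The counts for $v=0,1$ are the same in both graphs. The remaining counts in $\mathcal G_{\overline{\mathcal K}}$ are
$$d_i(c;r,?,\mathbf C)=\mathbf 1[c\in C_i]\prod_{j\ne i}|C_j|-d_i(c;r,0,\mathbf C)-d_i(c;r,1,\mathbf C).$$
So the two graphs have the same balanced partitions, which proves statement 1. ∎

### A.2 Proof of Theorem 2

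In a given MLN, $X$ and $X'$ have the same posterior if and only if some permutation $\sigma$ of the atoms satisfies
$$\sigma\text{ fixes each observed atom},\qquad \sigma X=X',\qquad P(\sigma W)=P(W)\text{ for all completions }W.\tag{2}$$
Indeed, given $\sigma$, take $X_i'=\sigma X_i$ in Definition 3.3. Conversely, let $X,X_1,\dots,X_m$ list $\mathcal H$ without repetition. Any two entries take different values with positive probability, so the matching list $X',X'_1,\dots,X'_m$ has no repetition either. Mapping the first list to the second defines $\sigma$.

**($\Leftarrow$)** Let $\pi$ be an automorphism with $\pi X=X'$. Let $\sigma$ act as $\pi$ on $\mathcal H$ and fix the observed atoms. Then $\sigma W=\pi W$ for every completion $W$, so (1) gives (2).

**($\Rightarrow$)** Number the entities so that $c_1=1$. Let $\Lambda\subseteq\mathcal H$ be the set of all atoms of $\mathtt L$.

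*(i) Three worlds.* Put $D=\{\mathtt L(i,j,\dots)\in\Lambda: i=1\text{ or }i<j\}$, and define
$$W_1=\mathcal O_1\cup D\cup\{X\},\qquad W_0=W_1\setminus\{X\},\qquad W_2=W_1\cup(\mathcal H\setminus\Lambda).$$
These are completions, and $W_0\subset W_1\subseteq W_2$. We claim that, for a permutation $\rho$ of $\mathcal C$,
$$\rho W_0\subseteq W_2\quad\Longrightarrow\quad\rho=\mathrm{id}.\tag{3}$$
If $X\in\Lambda$, then $X\in D$ because $c_1=1$. Hence $W_2\cap\Lambda=D$ in all cases, and $\rho$ maps $D\setminus\{X\}$ into $D$. Let $i<j$.

- If $\mathtt L(i,j,\dots,j)\ne X$, its image lies in $D$, so $\rho i<\rho j$.
- Otherwise $i=1$, and the image of $\mathtt L(1,\dots,1)$ lies in $D$, so $\rho i=1<\rho j$.

Thus $\rho$ is increasing, which proves (3).

*(ii) One formula.* For an atom $a$, let $a[x]$ be the result of replacing each entity $i$ by the variable $x_i$. Take the MLN whose only formula, of weight 1, is
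$$f(x_1,\dots,x_M)=\bigvee_{k=0}^{2}\Big(\bigwedge_{a\in W_k}a[x]\ \wedge\bigwedge_{a\in\mathcal V\setminus W_k}\neg a[x]\Big).$$
An assignment $g:\mathcal C\to\mathcal C$ satisfies the $k$-th disjunct in $W$ exactly when $W_k=\{a:ga\in W\}$. Such a $g$ is injective: if $gi=gj$ with $i\ne j$, the transposition $(i\ j)$ would preserve $W_k$, contrary to (3). Therefore
$$N_f(W)>0\iff W=\pi W_k\text{ for some }k\text{ and some permutation }\pi\text{ of }\mathcal C.\tag{4}$$

*(iii) The automorphism.* Suppose $X$ and $X'$ have the same posterior in this MLN, and take $\sigma$ as in (2). Then $N_f(\sigma W_k)=N_f(W_k)>0$, so by (4) each $\sigma W_k$ is a renamed copy of one of the three worlds. Nested sets of equal size are equal, so $\sigma W_k=\pi_kW_k$ for some permutation $\pi_k$. Since
$$\pi_kW_0\subseteq\pi_kW_k=\sigma W_k\subseteq\sigma W_2=\pi_2W_2,$$
(3) gives $\pi_k=\pi_2$. Thus a single permutation $\pi$ satisfies $\pi W_k=\sigma W_k$ for $k=0,1,2$.

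From $W_1\setminus W_0=\{X\}$ we get $\pi X=\sigma X=X'$. Because $\sigma$ fixes the observed atoms and $\pi\Lambda=\Lambda$,
$$\begin{aligned}
\mathcal O_1&\subseteq(\sigma W_0)\setminus\Lambda=\pi(W_0\setminus\Lambda)=\pi\mathcal O_1,\\
\mathcal O_0&\subseteq\mathcal V\setminus(\sigma W_2\cup\Lambda)=\pi\big(\mathcal V\setminus(W_2\cup\Lambda)\big)=\pi\mathcal O_0.
\end{aligned}$$
Both inclusions are equalities, by cardinality. So $\pi$ is an automorphism with $\pi c_i=c_i'$ for all $i$. ∎

## B Counter Examples

These examples show that the conventions in Theorem 2 are needed. The proof above does not use them.

### B.1 Example 1: the theorem fails for a fixed vocabulary

Take the three-person knowledge base of Section 3.2, in which $1$ and $2$ are not isomorphic. Consider any MLN over $\{\mathtt F,\mathtt S\}$. Then $\mathcal H=\{\mathtt S(1),\mathtt S(2)\}$. Let $\sigma$ exchange these two atoms.

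There are four completions, with smokers $\emptyset$, $\{1\}$, $\{2\}$ and $\{1,2\}$. The permutation $\sigma$ fixes the first and the last. It exchanges the other two, which have equal probability by (1), applied to the rotation $1\to2\to3\to1$. So (2) holds, and $\mathtt S(1)$ and $\mathtt S(2)$ have the same posterior in every such MLN.

The example also shows that Definition 3.3 cannot be replaced by equality of the two single-variable marginals. Add any unobserved predicates. The rotation still maps the completions with smokers $\{1\}$ bijectively onto those with smokers $\{2\}$. Hence $P(\mathtt S(1)=1\mid\mathcal O)=P(\mathtt S(2)=1\mid\mathcal O)$ in every MLN.

### B.2 Example 2: unobserved unary predicates are not enough

Fix $q\ge1$ and let $M=9^q+1$. The knowledge base has the following predicates.

- Unary predicates $\mathtt U_1,\dots,\mathtt U_q$, with no observations.
- A further $2q$ unary predicates. On these, entities $1$ and $2$ both have the pattern of values $(?,\dots,?)$. Entities $3,\dots,M$ have the other $9^q-1$ patterns in $\{0,1,?\}^{2q}$, one each.
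- A fully observed $M$-ary predicate $\mathtt E$, true exactly on the even rearrangements of $(1,\dots,M)$.

An automorphism fixes $3,\dots,M$ and is even, so it is the identity. Thus $1$ and $2$ are not isomorphic.

Let $\sigma$ act as $\tau=(1\ 2)$ on unary atoms and fix the atoms of $\mathtt E$. It moves only latent atoms. In any completion $W$, two entities agree on all $3q$ unary predicates, because $M>2^{3q}$. Let $\tau'$ exchange these two entities. Then $\tau\tau'$ is even, and so $\sigma W=\tau\tau'W$.

By (1), $\sigma$ satisfies (2) with $X=\mathtt U_1(1)$ and $X'=\mathtt U_1(2)$. These two atoms therefore have the same posterior in every MLN over the listed predicates.
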